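# Optimal Complexity of Armijo Line-Search Methods Whose Direction Bound Involves the Last m Gradients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Convergence proofs for conjugate gradient (CG) and spectral CG methods bound the slope of the search direction from below in terms of gradient norms. The bound involves the last two gradients for methods of RMIL type, and all past gradients for methods of Fletcher–Reeves type. We determine how much acceleration such a bound permits on smooth strongly convex functions with condition number $\kappa$. Suppose that the slope is at least a fixed multiple of the smallest of the last $m$ gradient norms, that the steps satisfy the Armijo condition, and that $m$ is at most a small multiple of $\sqrt\kappa$. Then every deterministic method moving in the span of its gradients needs $\kappa^{2/3-o(1)}m^{-1/3}$ iterations to halve the objective gap on some high-dimensional problem. This holds for any parameter formulas, any storage, and any choice of Armijo or Wolfe steps. For suitable absolute constants in the two conditions, a new algorithm needs $\kappa^{2/3}m^{-1/3}$ iterations up to logarithmic factors. It uses the problem constants and exact one-dimensional searches, and it does not enforce the Wolfe curvature condition. Thus bounds of RMIL type exclude the optimal order $\sqrt\kappa$, which requires a window of $\kappa^{1/2-o(1)}$ gradients.

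**INDEX TERMS** Spectral conjugate gradient methods, sufficient descent, Armijo line search, iteration complexity, lower bounds, acceleration.

## I. INTRODUCTION

The problem studied here is
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ is smooth and strongly convex with condition number $\kappa$. A line-search method generates
$$x_{k+1}=x_k+t_kd_k,\qquad t_k>0, \tag{2}$$
using the gradients $g_k=\nabla f(x_k)$. Spectral CG methods [1], [2] take $d_k=-\theta_kg_k+\beta_kd_{k-1}$. The step usually satisfies the Armijo condition
$$f(x_{k+1})\le f(x_k)+\delta t_kg_k^Td_k,\qquad 0<\delta<1, \tag{3}$$
and a Wolfe search adds a curvature condition to (3).

Following Zoutendijk [3], convergence is proved by bounding the *slope* $-g_k^Td_k/\|d_k\|$ from below. Such bounds differ in how many gradients they involve. The simplest compares the slope with $\|g_k\|$ alone; see [4] for a recent spectral example. The RMIL parameter of Rivaie *et al.* [5], in the safeguarded form of Dai [6] analyzed by Yousif [7], leads to two gradients. Awwal *et al.* [1] base their spectral RMIL+ method on the pair
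$$g_k^Td_k=-\|g_k\|^2,\qquad \frac{\|d_k\|}{\|g_k\|^2}\le\frac1{\|g_k\|}+\frac1{\|g_{k-1}\|}. \tag{4}$$
Al-Baali's analysis [8] of the Fletcher–Reeves (FR) method involves the entire history:
$$\frac{\|d_k\|^2}{(g_k^Td_k)^2}\le C_0\sum_{j=0}^k\frac1{\|g_j\|^2}. \tag{5}$$

The aim of these designs is to keep a convergence guarantee while being much faster than steepest descent. Steepest descent needs order $\kappa$ iterations, and the optimal order for first-order methods is $\sqrt\kappa$ [9], [10]. We ask how much of this gain the guarantee itself leaves available. For an integer $m\ge1$ put
$$\nu_k=\min\{\|g_j\|:\ \max(0,k-m+1)\le j\le k\},$$
and consider the *window condition*
$$-g_k^Td_k\ge\gamma\,\nu_k\|d_k\|,\qquad 0<\gamma\le1. \tag{6}$$
The pair (4) implies (6) with $m=2$ and $\gamma=1/2$. Conditions (3) and (6) give, with $c=\gamma\delta$,
$$f(x_k)-f(x_{k+1})\ge c\,\nu_k\|x_{k+1}-x_k\|. \tag{7}$$
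For $m=1$ this is the strong descent condition of Absil, Mahony and Andrews [11].

The lower bounds beyond $\sqrt\kappa$ that we know of restrict the form of the update. Nemirovski and Yudin [9] and Das Gupta *et al.* [12] show that classical CG formulas can be as slow as steepest descent. Jeong and Hong [13] determine the best rate of gradient descent with predetermined steps, and Divilkovskiy [14] shows that adaptive steps improve on it. Closest in spirit is the work of Kuruzov, Dorofeev and Gasnikov [15]. They prove that exact minimization over the last $m$ gradients and steps needs order $\kappa/m$ iterations. Their window limits the vectors available to the method. Ours limits only the inequality that it must satisfy, and every past gradient remains available. In the other direction, Karimi and Vavasis [16] obtain the optimal rate for nonlinear CG by falling back on accelerated gradient steps.

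The contributions are as follows.

- For $1\le m\le\sqrt\kappa$, we construct a method that satisfies (3) and (6) with absolute constants and needs $\kappa^{2/3}m^{-1/3}$ iterations, up to logarithms (Theorem 1).
- For fixed $c$ and $m$ up to a small multiple of $\sqrt\kappa$, every deterministic span method satisfying (7) needs $\kappa^{2/3-o(1)}m^{-1/3}$ iterations in high dimension (Theorem 2).
- For such methods with Armijo steps, (4) excludes the order $\sqrt\kappa$. So does (5) once its terms are discounted at any fixed geometric rate. The undiscounted bound (5), with a suitable constant, permits that order up to logarithms (Section V).

Section II presents the algorithm and Section III its analysis. Section IV proves the lower bound. Section V applies the results to CG methods, and Section VI concludes. No numerical experiments are reported.

## II. NEW ALGORITHM

**Assumption A:** The function $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $\kappa=L/\mu\ge2$. The method may use $L$ and $\mu$.

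With $f^*=\min f$, this gives
$$2\mu(f(x)-f^*)\le\|\nabla f(x)\|^2\le2L(f(x)-f^*). \tag{8}$$
In Sections II and III we scale $f$ so that $L=1$.

The algorithm makes two kinds of moves. A *gradient step* takes $y$ to $y-\nabla f(y)$. It lowers $f$ by at least $\frac12\|\nabla f(y)\|^2$ and satisfies (6) for every $m$.

A *slide* is a straight move along which the slope of $f$ stays positive. We end one iteration of a slide, and begin the next, whenever the slope has fallen to $1/128$ of its value at the start of that iteration. Each iteration then satisfies (3) with $\delta=1/128$. A slide whose slopes lie in $[S_0,S_1]$ takes at most $1+\log_{128}(S_1/S_0)$ iterations, and only one if $S_1\le128S_0$. Moves of length zero are not counted.

The method keeps an average $v$ of gradients. After seeing a gradient comparable to $\|v\|$, it may follow $-v$ until that gradient leaves the window. It then has to find another small gradient.

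**Algorithm 1**

*Input:* a point $x$ and an integer $1\le b\le\sqrt\kappa$. Put $\tau=16(b\kappa)^{1/3}$. Below, $x$ is always the current point. Stop if a gradient vanishes.

*Step 1.* Begin a phase: set $\epsilon=\|\nabla f(x)\|$ and $v=\nabla f(x)$.

*Step 2.* If $\|\nabla f(x)\|\le\epsilon/2$, go to Step 1.

*Step 3.* If $\|\nabla f(x)\|\le64\|v\|$, call ADVANCE. Otherwise call REDUCE. Go to Step 2.

**ADVANCE.** Perform the following cycle $b$ times, returning early if $\|v\|\le\epsilon/128$ at the start of a cycle.

- Slide to $y=x-tv$, where $t$ minimizes $f(x-tv)+t\|v\|^2/2$ on $[0,\tau]$.
- Replace $v$ by $v+(\nabla f(y)-v)/(4\tau)$, and take a gradient step from $y$.

**REDUCE.** Set $\bar x=\zeta=x$, $\Gamma=\|\nabla f(x)\|$, $\sigma=\Gamma/16$, $D=b^2\Gamma/32$ and $\Phi=f+\|\cdot-\bar x\|^2/(2b^2)$. Repeat the following cycle.

- Let $u$ be the unit vector from $x$ to $\zeta$, or $0$ if they coincide. Slide to the minimizer $y$ of $\Phi+\sigma\|\cdot-x\|$ on the segment $[x,\zeta]$.
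- If $\|\nabla f(y)\|\le\Gamma/2$, return. Such a call is *successful*.
- Put $\tilde g=\nabla\Phi(y)+\sigma u$, replace $\zeta$ by $\zeta+(y-\zeta-b^2\tilde g)/(2b)$, and take a gradient step from $y$.

REDUCE also returns once the path travelled during the call has length $D$. A slide is interrupted at that moment, whereas a gradient step is completed first.

*Remark 1:* The potential used for ADVANCE is modelled on the aggregate subgradient and linearization error of bundle methods [17]. REDUCE adapts the line-search form of Nesterov's method [18] and the use of regularization to obtain small gradients [19]. The term $\sigma\|\cdot-x\|$ keeps all its moves steep.

## III. CONVERGENCE ANALYSIS

**Lemma 1:** *The slides of REDUCE have slope at least $\Gamma/32$, and each of its moves lowers $f$ by at least $\Gamma/32$ per unit length. A call performs at most $2+2b\ln(4b^2)$ cycles.*

*Proof:* Within distance $D$ of $\bar x$ we have $\|\nabla\Phi-\nabla f\|\le\sigma/2$. Along a slide the slope of $\Phi$ is at least $\sigma$, so that of $f$ is at least $\sigma/2=\Gamma/32$. Gradient steps have $\|\nabla f(y)\|>\Gamma/2$, which proves the first assertion.

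Suppose that cycles $0,\dots,N-1$ are completed without returning, and that they end at $x^\circ$. In cycle $j$ write $g=\nabla f(y_j)$. Then $\|\tilde g_j-g\|\le\frac32\sigma\le\frac3{16}\|g\|$. The gradient step lowers $\Phi$ by $\sigma$ times its length plus at least
$$\tfrac12\|g\|^2-\tfrac32\sigma\|g\|\ge\tfrac5{16}\|g\|^2\ge\tfrac18\|\tilde g_j\|^2.$$
Each slide lowers $\Phi$ by at least $\sigma$ times its length. With $Z_j=\frac18\sum_{i=j}^{N-1}\|\tilde g_i\|^2$, it follows that
$$\Phi(y_j)-\Phi(x^\circ)\ge\sigma\|y_j-x^\circ\|+Z_j.$$
Strong convexity of $\Phi$ and the choice of $y_j$ now give
$$\tilde g_j^T(y_j-x^\circ)\ge Z_j+\frac{\|y_j-x^\circ\|^2}{2b^2},\qquad \tilde g_j^T(\zeta_j-y_j)\ge0.$$
Put $\alpha=1/(2b)$, so that $\zeta_{j+1}=(1-\alpha)\zeta_j+\alpha y_j-\alpha b^2\tilde g_j$. Expanding the square and using both inequalities yields
$$\frac{\|\zeta_{j+1}-x^\circ\|^2}{2b^2}\le(1-\alpha)\frac{\|\zeta_j-x^\circ\|^2}{2b^2}-\alpha Z_j+\frac18\|\tilde g_j\|^2.$$
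Hence $U_j=Z_j+\|\zeta_j-x^\circ\|^2/(2b^2)$ satisfies $U_{j+1}\le(1-\alpha)U_j$.

By convexity, $Z_0\le f(\bar x)-f(x^\circ)\le\Gamma D$, so $U_0\le b^2\Gamma^2/16$. Also $U_{N-1}\ge\frac18(13\Gamma/32)^2\ge\Gamma^2/64$. Therefore $N-1\le2b\ln(4b^2)$. □

Within a phase, $v$ is the gradient of an affine minorant $\ell$ of $f$. Initially $\ell$ is the tangent plane at $x$. Each update of $v$ averages $\ell$ with the tangent plane at $y$, which receives weight $1/(4\tau)$. Put $\lambda=16b/\tau\le1$ and
$$\Psi=\big(f(x)-\ell(x)\big)+2\tau^2\|v\|^2+\lambda\big(f(x)-f^*\big)\ge0.$$

**Lemma 2:** *At the start of a phase, $\Psi\le3\tau^2\epsilon^2$. No cycle of ADVANCE and no call of REDUCE increases $\Psi$. A call of ADVANCE with $b$ cycles, or an unsuccessful call of REDUCE, lowers it by at least $2^{-13}b^2\epsilon^2$.*

*Proof:* The first claim follows from (8) and $\lambda\kappa/2\le\tau^2$.

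Consider a cycle of ADVANCE, with $g=\nabla f(y)$ and new average $v^+$. Its effects are as follows.

- By convexity, the slide changes $f-\ell$ by at most $-t(g-v)^Tv$. It lowers $f$ by at least $t\|v\|^2/2$.
- The averaging does not increase $f(y)-\ell(y)$. It changes $2\tau^2\|v\|^2$ by $\tau(g-v)^Tv+\frac18\|g-v\|^2$.
- The gradient step lowers $f$ and changes $f-\ell$ by at most $-\frac12\|g\|^2+g^Tv^+$.

If $t<\tau$, then $g^Tv\le\|v\|^2/2$. Thus $(\tau-t)(g-v)^Tv\le-(\tau-t)\|v\|^2/2$ in all cases. Moreover,
$$\tfrac18\|g-v\|^2-\tfrac12\|g\|^2+g^Tv^+\le-\tfrac14\|g\|^2+\tfrac34\|g\|\|v\|+\tfrac18\|v\|^2\le\|v\|^2.$$
The cycle therefore lowers $\Psi$ by at least $(\lambda\tau/2-1)\|v\|^2\ge7b\|v\|^2$, where $\|v\|>\epsilon/128$.

In REDUCE we have $\|v\|<\Gamma/64$ and $\Gamma>\epsilon/2$. By Lemma 1, $f-\ell$ falls by at least $\Gamma/64$ per unit length. An unsuccessful call travels at least $D$, which gives the last claim. □

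**Theorem 1:** *Suppose that Assumption A holds and $1\le m\le\sqrt\kappa$. For a suitable $b$, every iteration of Algorithm 1 satisfies (3) with $\delta=2^{-7}$ and (6) with $\gamma=2^{-15}$. For $0<\varepsilon<1$, it reaches $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ within*
$$C\,\kappa^{2/3}m^{-1/3}(\ln\kappa)^4\ln(\kappa/\varepsilon)$$
*iterations, where $C$ is an absolute constant.*

*Proof:* Fix a phase. Since $f$ decreases, (8) bounds all its gradient norms by $\sqrt\kappa\,\epsilon$. All its slides have slope at least $\epsilon/256$, so each takes $O(\ln\kappa)$ iterations. By Lemma 1, a call then takes at most $C_1b\ln^2\kappa$ iterations, with $C_1\ge3$ absolute. Choose
$$b=\max\{1,\lfloor m/(C_1\ln^2\kappa)\rfloor\}.$$

Lemma 2 gives $\|v\|\le2\epsilon$ at the start of every call. Hence every slide has slope at least $2^{-15}$ times the gradient norm at the first point of its call. If $b>1$, a call has at most $m$ iterations, so that point stays in the window and (6) holds. If $b=1$, REDUCE is a single gradient step. The only slide of ADVANCE then starts at the first point of the call and has slopes in $[\|v\|/2,64\|v\|]$. It is one iteration, and (6) holds again.

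By Lemma 2, the phase has $O(\tau^2/b^2)$ full calls of ADVANCE and unsuccessful calls of REDUCE. After an early return from ADVANCE we have $64\|v\|\le\epsilon/2$, so ADVANCE is not called again in that phase. A successful call of REDUCE halves the gradient norm, so only $O(\ln\kappa)$ such calls occur in a row.

The phase thus takes $O(\tau^2b^{-1}\ln^3\kappa)=O(\kappa^{2/3}m^{-1/3}\ln^4\kappa)$ iterations. By (8), $\lceil\log_4(\kappa/\varepsilon)\rceil$ phases suffice. □

## IV. LOWER BOUND

A *span method* starts at $x_0=0$ and chooses $x_{k+1}\in\operatorname{span}\{g_0,\dots,g_k\}$. The choice is any deterministic function of $g_0,\dots,g_k$ and of the entire restriction of $f$ to this span. Storage is unlimited, and so are searches that use function values and directional derivatives within the span. Algorithm 1 is a span method. So are the usual spectral and three-term CG methods, and quasi-Newton methods started from a multiple of the identity.

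**Theorem 2:** *There is an absolute constant $C$ with the following property. Let $0<c\le1$, $m\ge1$ and $\kappa\ge(2/c)^Cm^2$. Consider a span method in dimension $\lceil\kappa\rceil^2$ that satisfies (7) on every function obeying Assumption A. Then there is such a function on which*
$$f(x_k)-f^*>\tfrac12\big(f(x_0)-f^*\big)$$
*for all*
$$k<\kappa^{2/3}m^{-1/3}\exp\!\Big(-C(\ln\kappa)^{2/3}\big(\ln\tfrac2c\big)^{1/3}\Big).$$

The hard function is a long, gently sloping valley with steep walls. Condition (7) allows substantial movement along the valley only shortly after a small gradient has been seen. If the method advances cautiously, it must uncover each wall, which takes order $m$ iterations. If it rushes past many walls, we insert a shorter and steeper valley at its position. It must traverse that valley before it can see a small gradient again, and the construction repeats inside.

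Resisting oracles and chains of affine pieces come from [9], and the smoothing of such functions from [20]. Notation below is local to this section. Since (7) is invariant under scaling of $f$, only the ratio $L/\mu$ matters.

### A. THE HARD FUNCTIONS

Fix an integer $h\ge1$ and put
$$\omega=2/c,\quad A=\lceil200\omega\rceil,\quad J=Am,\quad K=10^4\omega^2,\quad\Lambda=2K^{h+1}.$$
Let $Q\ge\Lambda$ be real and $G=Q^2$. We choose $h$ and $Q$ at the end.

The function is described by a finite rooted tree of depth at most $h$. Each node $v$ has a real *size* $P_v\ge K$, and the root has size $Q^h$. The node has its own coordinates $z_v$ and $w_{v,i,j}$, for integers $1\le i\le P_v$ and $1\le j\le J$. Its *position* is $s_v=z_v/\sqrt{P_v}$, and its *walls* are
$$W_{v,i}=\max\Big\{0,\ \max_{1\le j\le J}\big(s_v-i-j/J-\sqrt J\,w_{v,i,j}\big)\Big\}.$$
For an interval $I$, let $W_{v,I}$ be the vector of walls with $i\in I$.

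A child $u$ of $v$ has parameters $Y_u\ge0$ and $\Delta_u\ge K^2$. For the children of $v$, the intervals $(Y_u,Y_u+3\Delta_u]$ must be disjoint subsets of $(0,P_v]$. A tree meeting all these requirements is *admissible*. Put
$$I_u=(Y_u,Y_u+\Delta_u],\quad P_u=\Delta_u/K,\quad r_u=\Delta_u^{3/2},\quad a_u=\sqrt{\Delta_u}\,\big(s_v-Y_u-\tfrac12\Delta_u\big).$$
Note that $\sum_u\|\nabla a_u\|^2=\sum_u\Delta_u/P_v\le1$. With $u$ ranging over the children of $v$, define recursively
$$D_u=KH_u+a_u,\qquad D'_u=KH_u+\max\{2a_u-2r_u,\,-r_u/2\},$$
$$B_v=\Big(\sum_{i\notin\bigcup I_u}G^2W_{v,i}^2+\sum_u\max\{G\|W_{v,I_u}\|,\Lambda D'_u\}^2\Big)^{1/2},$$
$$H_v=-z_v+\max\{B_v,\ \max_uD_u\}. \tag{9}$$
Let $F=H_{\rm root}$. A term attaining the maximum in (9) is called *active*.

**Lemma 3:** *Each $H_v$ is convex and nonincreasing in every wall coordinate, with $H_v(0)=0$ and $H_v\ge-z_v$. There is a vector $q_v$, supported on the subtree of $v$, with $\|q_v\|\le2$ and*
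$$H_v(x+tq_v)\le H_v(x)-t\qquad(t\ge0).$$
*The function $F$ is $M$-Lipschitz for $M=(2\Lambda K)^{h+1}G\sqrt J$.*

*Proof:* Use induction from the leaves. The first assertions hold because $B_v$ is a Euclidean norm of nonnegative convex functions and $a_u(0)<0$.

Give $q_v$ the entry $1$ at $z_v$, the entries $(JP_v)^{-1/2}$ at the wall coordinates of $v$, and the block $2\|\nabla a_u\|q_u/K$ on the subtree of each child. No $W_{v,i}$, $D_u$ or $D'_u$ increases along $q_v$, and $\|q_v\|^2\le2+16/K^2$.

If the children's functions are $M'$-Lipschitz with $M'\ge G\sqrt J$, then $H_v$ has Lipschitz constant at most $1+2G\sqrt J+\Lambda(2+KM')\le2\Lambda KM'$. □

Define the *level* $e_v$ and the *excess* $E_v$ by
$$e_{\rm root}=F,\qquad E_v=e_v+z_v,\qquad e_u=(E_v-a_u)/K\quad(u\text{ a child of }v).$$
Then $e_v\ge H_v$, with equality exactly when all the terms $D$ along the path to $v$ are active. In particular $E_v\ge B_v\ge0$. If $v$ has depth $l$, then $F-K^le_v$ is affine, with gradient norm at most $2K^{l-1}$.

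A child $u$ of $v$ is *engaged* at a point if $|s_v-Y_u-\Delta_u|\le\Delta_u/4$ there. In that case
$$r_u/4\le a_u\le3r_u/4,\qquad D'_u=KH_u-r_u/2. \tag{10}$$

**Lemma 4:** *Let $v_0,\dots,v_l$ be a path from the root. Suppose that at a point $p$ each $v_j$ with $j\ge1$ is engaged and has $s_{v_j}<P_{v_j}$. Then every $\xi\in\partial F(p)$ has $\|\xi\|\ge K^l/3$. If also $E_{v_l}(p)>0$, then $\|\xi\|\ge K^{l+1}/3$.*

*Proof:* Let $\chi_v$ be the least norm of a direction in which the directional derivative of $H_v$ at $p$ is at most $-1$. Then $\chi_v\le2$ by Lemma 3, and $\|\xi\|\ge1/\chi_{\rm root}$.

Suppose that $H_v(p)>-z_v(p)$. An active $D_u$ is positive. It must satisfy $D'_u<D_u$, since otherwise $B_v\ge\Lambda D_u>D_u$. The inequality $D'_u<D_u$ is equivalent to $s_v\in(Y_u,Y_u+\frac52\Delta_u)$. So at most one child is active, and if a child is engaged, no other child can be active.

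If $B_v>0$, give each $w_{v,i,j}$ the velocity $W_{v,i}/(\sqrt JB_v)$. Give the subtree of each child the velocity $\max\{D'_u,0\}\,q_u/(KB_v)$. This direction lowers $B_v$ at rate at least $1$ and increases no $D_u$. Its norm is at most $1/G+2/(K\Lambda)\le1/\Lambda$.

An active $D_u$ can be lowered at rate $1$ by a direction of norm $\chi_u/K$, which does not increase $B_v$. Directional derivatives of convex functions are subadditive, so
$$\chi_v\le1/\Lambda+\chi_u/K. \tag{11}$$
The last term is omitted if no child is active.

For $j<l$ and $u=v_{j+1}$, (10) gives
$$E_{v_j}=a_u+Ke_u\ge r_u/4-Kz_u>r_u/4-r_u/\sqrt K>0.$$
Let $l'=l+1$ if $E_{v_l}>0$, and $l'=l$ otherwise. Follow the active children from the root. Each node reached at depth $j<l'$ is $v_j$ and has $H_{v_j}=e_{v_j}>-z_{v_j}$, so (11) applies to it. Hence $\chi_{\rm root}\le2/\Lambda+2K^{-l'}\le3K^{-l'}$. □

Put $R=Q^{3h/2}$, $L_0=JM^2$ and $\mu=c^2/(32R)$. Define
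$$\varphi(x)=\min_p\Big\{F(p)+\frac{L_0}2\|x-p\|^2\Big\},\qquad f(x)=\varphi(x)+\frac\mu2\|x\|^2.$$
Then $f$ satisfies Assumption A with $L=L_0+\mu$. The minimizer $p(x)$ is nonexpansive in $x$, and
$$\nabla\varphi(x)=L_0(x-p(x))\in\partial F(p(x)),\quad\|x-p(x)\|\le\frac1{JM},\quad0\le\varphi(x)-F(p(x))\le1. \tag{12}$$
Lemma 3 also gives $\|\nabla\varphi\|\ge1/2$ everywhere.

### B. THE ADVERSARY

Write $p_k=p(x_k)$, $\xi_k=\nabla\varphi(x_k)$ and $\rho_k=\|p_{k+1}-p_k\|$. Define $\tilde\nu_k$ like $\nu_k$, with $\xi_j$ in place of $g_j$. A coordinate is *visible* at round $k$ if some $\xi_j$ with $j<k$ is nonzero there. Let $V_k$ be the span of the visible coordinates. It contains $x_0,\dots,x_k$ and $g_0,\dots,g_{k-1}$.

Before round $0$ the tree consists of the root. A node is *alive* from its creation until the first round with $s_v(p_k)\ge P_v$, at which it *dies*. Each node carries a nondecreasing number called its *guard*, initially $0$.

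At round $k$ the method presents $x_k$. The *owner* of the round is the most recently created living node $v$. Let $l$ be its depth, $Y$ its guard, and $\Delta=s_v(p_k)-Y$. Suppose that
$$Y\le P_v/2,\qquad\Delta\ge K^2,\qquad\tilde\nu_k\ge K^{l+1}/3,\qquad E_v(p_k)\le A\sqrt{P_v}\,\Delta. \tag{13}$$
Then we create a child of $v$ on unused coordinates, with parameters $(Y,\Delta)$, and raise the guard of $v$ to $Y+3\Delta$. If (13) fails, we set the guard to the least number $Y'\ge Y$ such that $s_v(p_j)>Y'$ for fewer than $J$ rounds $j\le k$.

The construction stops when the root dies, or after round $\lceil\kappa\rceil-2$.

**Lemma 5:** *Let $0\le Y\le P_v/2$, and suppose that $s_v(p_j)>Y$ for fewer than $J$ rounds $j<k$. Let $x\in V_k$, $p=p(x)$ and $t=s_v(p)-Y$.*

*(i) If $E_v(p)=0$, then $t\le3$.*

*(ii) If $20\le\Delta\le P_v$ and $t\ge\Delta/2$, then $\|W_{v,(Y,Y+\Delta]}(p)\|\ge\sqrt\Delta\,t/8$.*

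*Proof:* By monotonicity and (12), a wall coordinate that vanishes at $x$ lies in $[0,1/(JM)]$ at $p(x)$. Since $\sqrt J/(JM)<1/J$, the piece of $W_{v,i}$ belonging to its first invisible coordinate strictly exceeds the pieces belonging to later invisible coordinates. That piece is negative unless $s_v>i$.

The coordinates of wall $i$ therefore become visible in order, at most one per round, and only through rounds with $s_v>i$. Hence $w_{v,i,J}$ is invisible at round $k$ for all $i>Y$. For these $i$,
$$W_{v,i}(p)\ge s_v(p)-i-1-\sqrt J\,w_{v,i,J}(p),$$
and by (12) the last terms form a vector of norm at most $1$.

Taking $i=\lfloor Y\rfloor+1$ proves (i). For (ii), at least $\Delta/5$ walls have $Y<i\le Y+\Delta/4$, and each has $s_v-i-1\ge t/3$. The norm is thus at least $\sqrt{\Delta/5}\,t/3-1\ge\sqrt\Delta\,t/8$. □

For a nonroot node $v$, the *exposure round* $k_v$ is the first round at which a coordinate of $v$ is nonzero at $p_k$. For the root, set $k_v=0$.

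**Lemma 6:** *Throughout the construction the tree is admissible, and the living nodes form a path from the root. A creation at round $k$ leaves $p(\cdot)$, $f$ and $\nabla f$ unchanged on $V_k$. Every node $v$ of depth $l$ that is alive just before round $k$ has the following properties.*

*(a) For $0\le i\le k$, with $i$ not earlier than the creation of $v$,*
$$\frac13\sum_{j=i}^{k-1}\rho_j\le\sum_{j=i}^{k-1}\frac{\tilde\nu_j}{K^l}\rho_j\le2\omega\big(e_v(p_i)-e_v(p_k)+1\big). \tag{14}$$

*(b) If $v$ is not the root, it is engaged at $p_k$.*

*(c) If $k\ge k_v$, then $e_v(p_{k_v})\le0$, $|z_v(p_{k_v})|\le1$ and $e_v(p_k)\le1$.*

*(d) If its guard before round $k$ is $Y\le P_v/2$, then $s_v(p_k)-Y<\max\{20,P_v/Q\}$.*

*Proof:* We use induction on $k$. By (b) at earlier rounds, a living node is below its guard at each round that it does not own. So fewer than $J$ earlier rounds have its position above its guard, as Lemma 5 requires.

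*(a)* We first show, for $j<k$, that
$$\tilde\nu_j\|x_{j+1}-x_j\|\le\omega\big(\varphi(x_j)-\varphi(x_{j+1})\big). \tag{15}$$
We have $\varphi(x_0)\le0$, and $\varphi(x_j)>-R$ because the root is alive. If (15) holds for the earlier steps, then $\|x_i\|\le2\omega R$, and so $\mu\|x_i\|\le c/8$, for all $i\le j$. By (7) and convexity of $\|\cdot\|^2$,
$$\varphi(x_j)-\varphi(x_{j+1})\ge(c\tilde\nu_j-c/4)\|x_{j+1}-x_j\|.$$
Since $\tilde\nu_j\ge1/2$, this proves (15).

By (13) and Lemma 4, $\tilde\nu_j\ge K^l/3$ for $i\le j<k$. Summing (15) and using (12) gives
$$\sum_j\tilde\nu_j\rho_j\le\omega K^l\big(e_v(p_i)-e_v(p_k)+1\big)+2\omega K^{l-1}\sum_j\rho_j.$$
The last term is at most half of the left side, because $K\ge12\omega$. This proves (14).

*(b)* Let $v$ be created at round $i$ with parent $\pi$. Put $T=\sqrt{P_\pi}\Delta_v\ge K$ and $S=\sum_{j=i}^{k-1}\rho_j$. From $Ke_v=E_\pi-a_v$, $E_\pi\ge0$ and (13), we get
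$$e_v(p_i)-e_v(p_k)\le(AT+S)/K.$$
Then (14) gives $S\le12\omega(A+1)T/K\le T/4$. Since $s_\pi(p_i)=Y_v+\Delta_v$, the node is engaged at $p_k$. In particular its parent does not die, so only the owner can die at a given round.

*(c)* The bound on $z_v$ follows from (12), and the last bound follows from the first by (14). For the root, $F(p_0)\le\varphi(0)\le0$.

Now let $v$ be a nonroot node and $k=k_v$. Its coordinates vanish at $x_k$. We have $H_v(p_k)\le0$, since otherwise setting them to zero would improve the minimization defining $p_k$. Every nonroot ancestor $u$ of $v$ was exposed earlier, so $H_u(p_k)\le e_u(p_k)\le1$. By (10) and $r_u\ge K^3$, all the terms $D'$ along the path to $v$ are negative.

If a term $D$ along this path were inactive, $F$ would be independent of the coordinates of $v$ near $p_k$. By (12) they would then vanish at $p_k$, a contradiction. Thus $e_v(p_k)=H_v(p_k)\le0$.

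*(d)* Before exposure, $s_v=0$. Afterwards, suppose that $t=s_v(p_k)-Y\ge\max\{20,P_v/Q\}$. Apply Lemma 5 with $\Delta=\min\{t,P_v\}$, and then (c):
$$\frac G8\sqrt{P_v/Q}\;t\le E_v(p_k)\le1+\sqrt{P_v}\,(P_v/2+t)\le Q\sqrt{P_v}\,t.$$
This is impossible because $G=Q^2$ and $Q>64$.

Finally, suppose that a child $u$ of $v$ is created at round $k$. By (d), $\Delta_u<P_v/Q$. Hence $Y_u+3\Delta_u\le P_v$ and $K\le P_u\le P_v/Q$. The depth stays below $h$, and the tree remains admissible.

Let $x\in V_k$, let $p=p(x)$ be computed before the creation, and put $t=s_v(p)-Y_u$. The new coordinates vanish at $p$, so $H_u(p)=0$. If $t\le\Delta_u/2$, then $D_u,D'_u\le0$ at $p$. Otherwise both are at most $2\sqrt{\Delta_u}\,t$, and Lemma 5 applies. Since $G\ge16\Lambda$, in either case
$$\max\{D_u,\Lambda D'_u\}\le G\|W_{v,I_u}\|\quad\text{at }p.$$
The creation therefore changes no existing $H$ at $p$, and it decreases $F$ nowhere. So $p$ is still the minimizer, and $f(x)$ and $\nabla f(x)$ are unchanged. □

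Consequently the points $x_k$ are exactly the iterates of the method on the final function.

### C. COUNTING THE ROUNDS

The *lifetime* $N_v$ is the number of rounds after the creation of $v$, up to and including its death.

**Lemma 7:** *If a node $v$ of depth $l$ dies, then $N_v\ge(15K^2)^{l-h-1}JP_v$.*

*Proof:* Write $P=P_v$ and $s_j=s_v(p_j)$. Let $Y_j$ be the guard of $v$ just before round $j$, and let $N'$ be the number of rounds owned by $v$. By Lemma 6(d), there is a first round $k^*$ after which the guard exceeds $P/2$, and $v$ survives that round. We consider rounds $k_v,\dots,k^*$.

Call round $j$ *steep* if $\tilde\nu_j\ge K^{l+1}/3$. Since $e_v(p_{k_v})\le0$ and $e_v(p_{k^*})\ge-P^{3/2}$, inequality (14) gives
$$\sum_j\rho_j\le12\omega P^{3/2},\qquad\sum_{j\text{ steep}}\rho_j\le12\omega P^{3/2}/K, \tag{16}$$
with sums over $k_v\le j<k^*$.

Call $i$ a *base round* if $i=k_v$ or $\|\xi_i\|<K^{l+1}/3$. By Lemmas 4, 5(i) and 6(c), a base round has
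$$E_v(p_i)\le1,\qquad s_i\le Y_i+3. \tag{17}$$

Let $X$ be the set of $y\in(0,P/2]$ lying in none of the intervals $(Y_u,Y_u+3\Delta_u]$ of the children of $v$. By the guard rule, each $y\in X$ has at least $J$ *visits*, meaning rounds $j\le k^*$ with $Y_j<y\le s_j$. Such a round is owned by $v$ and creates no child. Call the visit *near* if $y\le Y_j+K^2$, and *far* otherwise. Every $y\in X$ falls under one of three cases.

*Case 1: $y$ has at least $J/2$ near visits.* Each round is a near visit for a set of measure at most $K^2$. These $y$ therefore have measure at most $2K^2N'/J$.

*Case 2: $y$ has at least $J/2$ far visits that are not steep.* For each such visit $j$, there is a base round $i$ with $j-m<i\le j$. By (17), $s_i<y\le s_j$. So the position crosses $y$ upward within the preceding $m$ steps. One crossing accounts for at most $m$ visits, and hence $y$ is crossed at least $A/2$ times. By (16), the position has total variation at most $12\omega P$. These $y$ have measure at most $24\omega P/A$.

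*Case 3: $y$ has a steep far visit $j$.* The first three conditions of (13) hold at round $j$, so the fourth fails. Thus
$$s_j-\frac{E_v(p_j)}{A\sqrt P}<y\le s_j. \tag{18}$$
Split the rounds into blocks, each beginning at a base round and containing no other. Let $i$ begin the block of $j$. Let $S$ and $S'$ be the contributions of this block to the two sums in (16).

By (17), $s_j-s_i\ge K^2-3$, so $S\ge2$. By (14) and (17), $E_v(p_j)\le2+S\le2S$. The steep rounds of a block form a final segment of it, so their positions differ by at most $S'/\sqrt P$. The intervals (18) arising from this block therefore lie in one interval of length $(2S/A+S')/\sqrt P$. Summing over the blocks, these $y$ have measure at most $24\omega P/A+12\omega P/K$.

Cases 2 and 3 together cover measure at most $3P/10$. Since $\Delta_u=KP_u$, we obtain
$$\frac P5\le3K\sum_uP_u+\frac{2K^2N'}J,\qquad\text{and so}\qquad N'+J\sum_uP_u\ge\frac{JP}{15K^2}.$$
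The children of $v$ live at disjoint times and die before $v$. Hence $N_v=N'+\sum_uN_u$, and induction from the leaves completes the proof. □

*Proof of Theorem 2:* By Lemma 3, $f(tq_{\rm root})\le-t+2\mu t^2$, so $f^*\le-1/(8\mu)\le-4R$. Also $f(x_0)\le0$, and $f(x_k)>-R$ while the root is alive. By Lemma 7, the gap is therefore not halved for $k<N_0-1$, where
$$N_0=(15K^2)^{-h-1}JQ^h.$$

It remains to choose the parameters. Put $\lambda=\log_K(\kappa/m^2)$. Since $K\le\omega^{16}$, the hypothesis gives $\lambda\ge C/16$, which we may take to be large. Set $h=\lfloor\lambda^{1/3}\rfloor$ and define $Q$ by
$$\kappa=\frac{L_0+\mu}\mu=1+32c^{-2}A^2m^2(2\Lambda K)^{2h+2}Q^{4+3h/2}.$$
Then $(4+3h/2)\log_KQ=\lambda-O(h^2)$, with an absolute implied constant. For large $\lambda$ this gives $Q\ge K^{h+2}\ge\Lambda$, as required, and
$$\log_K(N_0/m)\ge h\log_KQ-3(h+1)=\tfrac23\lambda-O(\lambda^{2/3}).$$
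This yields the stated bound after enlarging $C$.

Finally, $N_0\le JQ^h\le\kappa-1$, so the limit on the number of rounds does not interfere. There are at most $\lceil\kappa\rceil$ nodes, each with at most $\kappa$ coordinates, so the stated dimension suffices. □

## V. APPLICATION TO CONJUGATE GRADIENT METHODS

Both corollaries refer to the worst case over functions satisfying Assumption A, in dimension $\lceil\kappa\rceil^2$, as $\kappa\to\infty$.

**Corollary 1:** *A span method satisfying (4), and (3) with fixed $\delta$, needs $\kappa^{2/3-o(1)}$ iterations to halve the objective gap.*

*Proof:* Apply Theorem 2 with $m=2$ and $c=\delta/2$. □

Thus, among span methods with Armijo steps, no change of $\theta_k$ or $\beta_k$, no additional term and no refinement of the line search can give the order $\sqrt\kappa$ while (4) is retained. More generally, for fixed $c$, Theorem 2 shows that this order requires $m\ge\kappa^{1/2-o(1)}$.

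Analyses in which $|\beta_k|$ is at most a fixed fraction of the FR parameter lead to a discounted form of (5):
$$\frac{\|d_k\|^2}{(g_k^Td_k)^2}\le C_0\sum_{i=0}^k\frac{q^i}{\|g_{k-i}\|^2}. \tag{19}$$

**Corollary 2:** *For fixed $C_0\ge1$, $\delta$ and $0<q<1$, every span method with descent directions satisfying (3) and (19) needs $\kappa^{2/3-o(1)}$ iterations to halve the gap. For $q=1$, $C_0=2^{30}$ and $\delta=2^{-7}$, some such method needs only $O(\sqrt\kappa\ln^5\kappa)$.*

*Proof:* Let $q<1$ and $m=\lceil\ln\kappa/\ln(1/q)\rceil$. Since $f$ decreases, (8) gives $\|g_k\|^2\le\kappa\|g_j\|^2$ for $j\le k$. The terms of the sum in (19) with $i\ge m$ therefore total at most $\nu_k^{-2}/(1-q)$, and so do those with $i<m$. Hence (6) holds with $\gamma^2=(1-q)/(2C_0)$, and Theorem 2 applies.

For $q=1$, condition (6) implies (19) with $C_0=\gamma^{-2}$. Apply Theorem 1 with $m=\lfloor\sqrt\kappa\rfloor$. □

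*Remark 2:* Corollary 1 concerns the inequalities stated in [1], and not the spectral RMIL+ iteration itself. That iteration satisfies $g_k^Td_k/\|g_k\|^2=g_{k-1}^Td_{k-1}/\|d_{k-1}\|^2$. The identity in (4) therefore fails at $k=2$ whenever $d_1\ne-g_1$. Splitting $d_k$ into its components along and orthogonal to $g_k$, and using $0\le\beta_k\le\|g_k\|^2/\|d_{k-1}\|^2$, gives instead
$$\frac{\|d_k\|^2}{(g_k^Td_k)^2}\le\frac1{\|g_k\|^2}+\frac{\|d_{k-1}\|^2}{(g_{k-1}^Td_{k-1})^2}.$$
So it satisfies (5) with $C_0=1$, which is enough for the global convergence asserted in [1].

## VI. CONCLUSION

We considered deterministic span methods in high dimension whose Armijo steps satisfy the window condition with sufficiently small fixed constants. For $m$ up to a small multiple of $\sqrt\kappa$, the optimal number of iterations needed to halve the gap is $\kappa^{2/3+o(1)}m^{-1/3}$. The inequality used to prove convergence thus limits the attainable speed, whatever formula produces the directions.

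The lower bound covers Wolfe line searches. The matching algorithm does not impose the curvature condition, and its count excludes the evaluations made inside its one-dimensional searches. We have not determined whether the same order is attainable with the curvature condition at every step. We also leave open whether the lower bound extends to randomized methods, and whether its subpolynomial loss can be removed.
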